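\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Disc}{\mathsf{Disc}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\preA}{\mathsf{pre|A}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf How Far Can Fair Pre-Processing Outperform Post-Processing?\\ Equalized Odds Squares the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

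\begin{abstract}
A sensitive attribute can be used either before or after an attribute-blind classifier. Khodadadian, Ghassami and Kiyavash showed that, for a given classifier, the first option is usually the stronger one. We determine how much of this advantage remains when the classifier is chosen to suit the post-processor. With $m$ groups and a growing number of labels, post-processing can always keep a $1/m^2-o(1)$ fraction of the accuracy gain of pre-processing, with no more discrimination in any $f$-divergence. We construct an example showing that $1/m^2$ is exact. For two groups, pre-processing satisfies equalized odds in this example with accuracy $1-\varepsilon$, while no fair post-processing of any classifier exceeds $1/4+\varepsilon$. For a fixed number of labels, we prove that the worst-case fraction is $\Theta(1/m)$, using a block version of Ball's plank theorem. Without a fairness constraint the two fractions are $1/m$ and $\Theta(1/\sqrt m)$, so equalized odds squares the gap in both regimes.
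\end{abstract}

\section{Introduction}

Classifiers that make decisions about people are often denied access to attributes such as race or sex. Their errors can still fall unevenly on different groups \cite{barocas}. A standard requirement that rules this out is \emph{equalized odds} \cite{hardt}: given the true label, the prediction must have the same distribution in every group.

Khodadadian, Ghassami and Kiyavash \cite{kgk} compare two ways of meeting this requirement while keeping the classifier blind. A \emph{pre-processor} may read the attribute and alter the features that enter the classifier. A \emph{post-processor} reads the attribute and alters the predicted label. For binary labels, they prove that pre-processing can imitate every post-processor as soon as the classifier outputs each label with certainty on some input. They also give conditions under which pre-processing is strictly more accurate.

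In this paper, we ask how far that comparison can be pushed. For a fixed classifier there is no limit, because the classifier may discard everything the post-processor needs. Such a gap reflects a poor choice of classifier. To compare the two designs themselves, we let post-processing use the \emph{best possible} blind classifier. The advantage of pre-processing is then bounded, and we determine its worst-case size.

Earlier comparisons either fix the classifier or allow real-valued outputs. Woodworth et al.\ \cite{woodworth} give a distribution on which post-processing the Bayes classifier is no better than guessing, although an accurate fair predictor exists. In their example a different blind classifier is already fair and accurate, so the gap vanishes once the classifier is chosen well. Tang and Zhang \cite{tang} show that enforcing equalized odds with access to all the features is at least as good as post-processing. In the other direction, post-processing suitable real-valued Bayes scores is optimal \cite{hardt,xian}, and post-processing scores performs well in experiments \cite{cruz}. Multi-class post-processing of predicted labels is studied in \cite{putzel}, and the cost of not using the attribute at all in \cite{split,hou}. We know of no earlier tight comparison under equalized odds that ranges over all classifiers.

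Our approach draws on three other subjects. Without fairness, the question reduces to classical random access codes \cite{antv,almo,akr}: an encoder must serve $m$ decoders without knowing which will be used. Our main example turns the equalized odds constraints into a deterministic sketch of the kind used in sparse recovery \cite{devore,nnw}. Our construction for a fixed number of labels extends the plank arguments of Bang \cite{bang} and Ball \cite{ball} from scalars to matrices.

With $m$ groups and $k$ labels, our results are the following.
\begin{itemize}
\item We prove a quantitative converse to the substitution result of \cite{kgk}. Any pre-processed system can be replaced by a post-processed one that keeps at least a fraction $1/m^2-1/(mk)$ of its gain over a constant prediction and discriminates no more. This holds for every distribution, distortion function and $f$-divergence.
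\item We show by an explicit example that $1/m^2$ cannot be improved. In the two-group model of \cite{kgk}, the worst-case advantage of pre-processing therefore tends to a factor of exactly $4$ as $k$ grows. The bound tolerates a positive amount of discrimination that does not depend on $k$. If the classifier may use $\lambda k$ output symbols, the exact fraction is $\min\{\lambda/m^2,1/m\}$.
\item For every fixed $k\ge2$, we show that the worst-case fraction is $\Theta(1/m)$.
\end{itemize}
The table compares these fractions with the unconstrained ones.
\begin{center}
\begin{tabular}{lcc}
\hline
 & no fairness constraint (from \cite{almo,akr}) & equalized odds (this paper)\\
\hline
$m=2$, $k\to\infty$ & $1/2$ & $1/4$\\
$m$ fixed, $k\to\infty$ & $1/m$ & $1/m^2$\\
$k$ fixed, $m\to\infty$ & $\Theta(1/\sqrt m)$ & $\Theta(1/m)$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:design} designs a classifier for post-processing, and Section~\ref{sec:limit} gives the matching example. Section~\ref{sec:fixed} treats a fixed number of labels, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

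\section{Model Description}\label{sec:model}

We use the model of \cite{kgk}, with $m\ge2$ groups in place of two. Write $[m]=\{1,\dots,m\}$. An individual has features $X$ in a finite set $\mathcal X$, a sensitive attribute $A\in[m]$, and a label $Y$ in a set $\mathcal Y$ of size $k\ge2$. The distribution $P_{A,X,Y}$ is known, and every pair $(a,y)$ has positive probability. A \emph{classifier} is a channel $W$ from $\mathcal X$ to $\mathcal Y$. It does not read $A$.

\subsection{Accuracy and Discrimination Measures}

The distortion of a prediction $\hat Y$ is $\E[d(Y,\hat Y)]$ for a given function $d:\mathcal Y\times\mathcal Y\to\mathbb R$. Hamming distortion equals one minus the accuracy $\Pr(\hat Y=Y)$. Let
\[
C_a(\hat y|y)=\Pr(\hat Y=\hat y\mid Y=y,A=a)
\]
be the confusion matrix of group $a$. For an $f$-divergence $\mathrm D_f$, the discrimination of $\hat Y$ is
\[
\Delta_f(\hat Y)=\max_{a<b}\sum_yP_Y(y)\,\mathrm D_f\big(C_a(\cdot|y)\,\|\,C_b(\cdot|y)\big).
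\]
For $m=2$ this is the measure of \cite{kgk}. We normalize total variation (TV) as half the $\ell_1$ distance. Equalized odds means $C_1=\dots=C_m$. We use two standard properties of $f$-divergences, joint convexity and the data processing inequality \cite{csiszar}.

\subsection{Data Processors}

A pre-processor is a channel $P_{\tilde X|X,A}$ with values in $\mathcal X$. The prediction $\hat Y_F$ is obtained by applying $W$ to $\tilde X$. A post-processor is a family of channels $Q_1,\dots,Q_m$ with values in $\mathcal Y$. The prediction $\hat Y_P$ is obtained by applying $Q_A$ to the output of $W$ on $X$. The trade-off functions of \cite{kgk} are
\begin{align*}
\Disc_f^{\preA}(W,D)&=\min\big\{\Delta_f(\hat Y_F):\E[d(Y,\hat Y_F)]\le D\big\},\\
\Disc_f^{\post}(W,D)&=\min\big\{\Delta_f(\hat Y_P):\E[d(Y,\hat Y_P)]\le D\big\},
\end{align*}
with the value $+\infty$ if the constraint is infeasible. The function $\Disc_f^{\pre}$ is defined in the same way for pre-processors that do not read $A$.

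For post-processing we also allow a classifier \emph{with $L$ outputs}, meaning a channel from $\mathcal X$ to a set $\cZ$ of $L$ symbols. Unless stated otherwise, $L=k$. For any system, we write
\[
h_a(y|x)=\Pr(\hat Y=y\mid X=x,A=a).
\]
The channels of the system define $h_a(y|x)$ for every pair $(x,a)$.

\subsection{Retention Ratio}

\begin{defn}
A distribution is \emph{balanced} if $(A,Y)$ is uniform on $[m]\times\mathcal Y$. Let $\Acc^{\preA}$ be the largest accuracy under equalized odds over all classifiers and pre-processors. Let $\Acc^{\post}$ be the largest such accuracy over all classifiers and post-processors. The \emph{retention ratio} is
\[
\rho(m,k)=\inf\frac{\Acc^{\post}-1/k}{\Acc^{\preA}-1/k},
\]
where the infimum is over all finite $\mathcal X$ and all balanced distributions with $\Acc^{\preA}>1/k$. The ratio $\rho_0(m,k)$ is defined in the same way without the equalized odds constraint.
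\end{defn}

The unconstrained ratio follows from known results on random access codes. Let $\beta_{m,k}$ be the expected relative frequency of a most frequent letter in a uniformly random word from $[k]^m$.

\begin{lem}[essentially \cite{almo,akr}]\label{lem:rac}
We have $\rho_0(m,k)=(\beta_{m,k}-1/k)/(1-1/k)$. Hence $\rho_0(m,k)\to1/m$ as $k\to\infty$, and $\rho_0(m,k)=\Theta(1/\sqrt m)$ for fixed $k$.
\end{lem}

Appendix~\ref{app:rac} contains the short reduction.

\section{Designing a Classifier for Post-Processing}\label{sec:design}

A blind classifier can guess the group, simulate the pre-processed system for that group, and report its guess together with the result. The post-processor then discards the result whenever the guess is wrong. This loses one factor of $m$. Reporting the guess takes $m$ symbols per label, which loses a second factor of $m$.

\begin{prop}\label{prop:flag}
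Fix any $P_{A,X,Y}$, $d$, $f$ and label $y_0$, and let $D_0=\E[d(Y,y_0)]$. For $L\ge1$, put
\[
k'=\min\Big\{\Big\lfloor\frac{L-1}{m}\Big\rfloor,\,k-1\Big\},\qquad \theta=\frac{k'}{m(k-1)}.
\]
For every classifier $W$ and every $D$, there is a classifier $W^*$ with $L$ outputs such that
\[
\Disc_f^{\post}\big(W^*,\,(1-\theta)D_0+\theta D\big)\le\frac1m\,\Disc_f^{\preA}(W,D).
\]
\end{prop}

The proof is in Appendix~\ref{app:flag}.

For $L=k$ we have $\theta\ge1/m^2-1/(mk)$, and $\theta=1/m^2$ when $m$ divides $k-1$. With two groups and an odd number of labels, post-processing can thus always keep a quarter of the gain over the best constant prediction.

\begin{rem}\label{rem:binary}
For $m=k=L=2$, Proposition~\ref{prop:flag} gives $\theta=0$, and this cannot be improved. Let $\mathcal X=\{1,2,3\}$, and let the label be positive with probability $1/5$, independently of $A$. In group $a\in\{1,2\}$, positives have $X=a$ and negatives are uniform on the other two values. The label is a function of $(X,A)$, so pre-processing a suitable classifier gives zero error.

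Now take any classifier and any post-processor satisfying equalized odds. Let $w(x)$ be the probability that the classifier outputs the positive label, and let $u_a(x)$ be the probability of a positive final prediction in group $a$. An error below $1/5$ requires the true positive rate to exceed four times the false positive rate. In group 1 this reads $u_1(1)>2u_1(2)+2u_1(3)$, which gives $|u_1(1)-u_1(3)|>|u_1(2)-u_1(3)|$. Since $u_1$ is an affine function of $w$, we get $|w(1)-w(3)|>|w(2)-w(3)|$. Group 2 gives the opposite inequality. So no such system beats the constant negative prediction.
\end{rem}

\section{Separation of Pre- and Post-Processing Methods}\label{sec:limit}

The design above looks wasteful. Groups might share symbols, and the classifier might choose which group to serve after looking at the features. Without fairness, sharing symbols does recover a factor of $m$, by Lemma~\ref{lem:rac}. Our main result is that, under equalized odds, no design improves on the constant $1/m^2$.

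\begin{prop}\label{prop:main}
Let $m\ge2$ and $0<\varepsilon<1$, and put $\delta=(\varepsilon/10)^{2m+1}$. There is a number $k_0$, polynomially bounded in $1/\varepsilon$ for fixed $m$, such that for every $k\ge k_0$ some balanced distribution has the following properties under Hamming distortion.
\begin{enumerate}
\item There is a deterministic classifier $W_0$ with $\Disc_f^{\preA}(W_0,\varepsilon)=0$ for every $f$.
\item For every classifier $W$ with $L\le k/\varepsilon$ outputs,
\[
\Disc_{\TV}^{\post}(W,D)>\delta\qquad\text{whenever}\qquad D<1-\min\Big\{\frac{L}{m^2k},\frac1m\Big\}-\varepsilon .
\]
\item For every classifier $W$, we have $\Disc_{\TV}^{\pre}(W,D)>\delta$ whenever $D<1-\varepsilon$.
\end{enumerate}
\end{prop}

The example is described below, and the proof is completed in Appendix~\ref{app:main}.

Take $m=2$ and $L=k$. On this one distribution, the best fair accuracy is about $1$ if the attribute is read before the classifier, about $1/4$ if it is read after the classifier, and about $0$ if it is never read. Part 2 also covers a blind pre-processor used together with a post-processor, because a blind pre-processor followed by $W$ is another classifier.

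Combining Proposition~\ref{prop:flag} with Proposition~\ref{prop:main}, for $\varepsilon$ a small negative power of $k$, gives the exact limit.

\begin{cor}\label{cor:limit}
For every $m\ge2$ there is $c>0$ such that $\rho(m,k)=1/m^2+O(k^{-c})$ as $k\to\infty$. If the post-processed classifier has $\lfloor\lambda k\rfloor$ outputs for a fixed $\lambda>0$, the corresponding ratio tends to $\min\{\lambda/m^2,1/m\}$.
\end{cor}

\subsection{Construction of the Example}\label{sec:construction}

Set
\[
t=\lceil8/\varepsilon\rceil,\qquad q=\lceil6(6/\varepsilon)^{2m}\rceil,\qquad s=q^{m^2-m+1},\qquad p=ts,\qquad k_0=t(t+1)s^2q^2 .
\]
Given $k\ge k_0$, let $M=\lfloor k/((t+1)sq)\rfloor$. Then $M\ge pq$.

\paragraph{Blocks, lines and patterns.} The set of \emph{blocks} is $J=\{0,\dots,p-1\}\times\mathbb Z_M$, of size $N=pM$. For each slope $\sigma\in\{0,\dots,q-1\}$ and each $v\in\mathbb Z_M$, call $\{(u,v+\sigma u):0\le u<p\}$ a \emph{line}. There are $qM$ lines, each contains $p$ blocks, and each block lies on $q$ lines. Two distinct lines share at most one block. Indeed, two shared blocks would give $M\mid(\sigma-\sigma')(u-u')$ with $u\ne u'$, and $M\ge pq$ then forces $\sigma=\sigma'$.

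A \emph{pattern} is a tuple $(\omega^1,\dots,\omega^m)$ of vectors in $[q]^m$ with $\omega^1_1=\omega^2_2=\dots=\omega^m_m$. There are $s$ patterns.

\paragraph{Features.} Let $\mathcal X=J\times[q]^m$ and $\cO=J\times[q]$. For $x=(j,\omega)$ and $y\in\cO$, define
\[
\ell_a(x)=(j,\omega_a)\in\cO,\qquad R_a(y)=\{x:\ell_a(x)=y\}.
\]

\paragraph{Labels.} The pair $(A,Y)$ is uniform, and there are three kinds of labels.
\begin{itemize}
\item The \emph{ordinary labels} are the $n=Nq$ elements of $\cO$. Given $Y=y\in\cO$ and $A=a$, the feature $X$ is uniform on $R_a(y)$.
\item There is one \emph{check label} for each line $\Lambda$ and each pattern $(\omega^1,\dots,\omega^m)$. Given this label and $A=a$, we have $X=(j,\omega^a)$ with $j$ uniform on $\Lambda$. The number of check labels is $r=sqM=n/t$.
\item The remaining $k-n-r$ labels are \emph{idle}. Given an idle label, $X$ is uniform on $\mathcal X$ in every group.
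\end{itemize}
The choice of $M$ gives $0\le k-n-r<(t+1)sq\le r$. Therefore
\begin{equation}\label{eq:sizes}
\frac kr\le t+2,\qquad \frac{k-n}{k}\le\frac2t\le\frac\varepsilon4,\qquad k\le2n .
\end{equation}

\subsection{Properties of the Example}

The prediction $\ell_A(X)$ is correct on all ordinary labels, and it satisfies equalized odds. The check labels have little effect on accuracy. Their purpose is to force every nearly fair system to treat the points of each set $R_a(y)$ alike.

We write $\E_x$, $\E_j$, $\E_\omega$ and $\E_{x\in R}$ for uniform averages, and we read $a+1$ cyclically in $[m]$. For any system and any $y\in\cO$, define
\[
\gamma_a(y)=\max_{j\in J}\ q\,\E_\omega\Big|h_a\big(y\,|\,(j,\omega)\big)-C_{a+1}\big(y\,|\,(j,\omega_a)\big)\Big| .
\]

\begin{lem}\label{lem:rigid}
For every system and every group $a$,
\[
\frac1n\sum_{y\in\cO}\gamma_a(y)\le2(t+2)\,\Delta_{\TV}(\hat Y)+\frac2q .
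\]
\end{lem}

The proof is in Appendix~\ref{app:rigid}.

This lemma defeats both of the improvements suggested above. A symbol that is informative for one group looks, to any other group, like noise that varies within the sets $R_a(y)$, so symbols cannot be shared. The rate at which a group is served also cannot depend much on the other coordinates of $\omega$. The groups must therefore divide both the output symbols and the output probability of the classifier. In the proof, each division contributes a factor $1/m$ through the AM--GM inequality.

\section{A Fixed Number of Labels}\label{sec:fixed}

When $k\le m$, the classifier has no room to report a guess of the group, so all groups must decode the same symbols. We need a single classifier whose effect every group can undo with a well-conditioned linear map. The next lemma provides one. Here $\|\cdot\|$ is the operator norm.

\begin{lem}[block plank lemma]\label{lem:plank}
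Let $\Phi_{ab}$, for $a,b\in[m]$, be real $g\times g$ matrices. There are real $g\times g$ matrices $T_1,\dots,T_m$ and $K_1,\dots,K_m$ such that
\[
\Big(\sum_b\Phi_{ab}T_b\Big)K_a=\Phi_{aa}\quad\text{and}\quad\|K_a\|\le1\qquad\text{for all }a,
\]
and the $mg\times g$ matrix $T$ obtained by stacking the $T_b$ satisfies $\|T\|\le\sqrt{mg}$.
\end{lem}

The proof is in Appendix~\ref{app:plank}. For $g=1$ this is Ball's theorem for centered planks of equal width \cite{ball}. We follow his symmetrization and Bang's choice of signs \cite{bang}, with orthogonal matrices in place of signs.

\begin{prop}\label{prop:plank}
Fix any $P_{A,X,Y}$, $d$ and $f$. Let $D_u$ be the distortion of a uniformly random guess, and put
\[
\theta=\frac{1}{(k-1)\big(1+mk\sqrt{k-1}\big)} .
\]
For every pre-processed system with confusion matrices $C_a$, there are a classifier and a post-processor whose confusion matrices are exactly $\theta C_a(\hat y|y)+(1-\theta)/k$. Consequently, for every $W$ and $D$ there is a classifier $W^*$ with
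\[
\Disc_f^{\post}\big(W^*,\,(1-\theta)D_u+\theta D\big)\le\theta\,\Disc_f^{\preA}(W,D).
\]
\end{prop}

The proof is in Appendix~\ref{app:emulate}. By Remark~\ref{rem:binary}, the uniform guess cannot be replaced here by the best constant prediction. The dependence on $m$ is optimal.

\begin{prop}\label{prop:fixed}
For all $m,k\ge2$,
\[
\frac{1}{k^{5/2}\,m}\le\rho(m,k)\le\frac{9k^3}{m},\qquad\text{and}\qquad\frac1{2m+1}\le\rho(m,2)\le\frac3{2m}.
\]
\end{prop}

The proof is in Appendix~\ref{app:fixed}.

The examples behind the upper bounds have only $k+1$ feature values, and pre-processing classifies them without error. The groups lie along a path that exchanges two labels. A determinant changes sign along this path, so every classifier has a nearly singular confusion matrix in some group. Equalized odds passes that loss on to all groups. Unlike Proposition~\ref{prop:main}, this argument needs the classifier to have no more than $k$ outputs.

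\section{Conclusion}\label{sec:con}

We compared pre- and post-processing when each may use the classifier that suits it best. Under equalized odds, the worst-case advantage of pre-processing is a factor of $m^2$ in the limit of many labels, and a factor of order $m$ for a fixed number of labels. In both regimes it is the square of the unconstrained advantage. Our results do not give the order of $\rho(m,k)$ when $m$ and $k$ grow together, or its exact value for small parameters such as $m=k=2$. We have also not optimized the constants in Proposition~\ref{prop:main}, where $k_0$ is very large and $\delta$ is small.

\begin{thebibliography}{99}

\bibitem{barocas} S.~Barocas and A.~D. Selbst, ``Big data's disparate impact,'' \emph{California Law Review}, vol.~104, 2016.

\bibitem{hardt} M.~Hardt, E.~Price, and N.~Srebro, ``Equality of opportunity in supervised learning,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

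\bibitem{kgk} S.~Khodadadian, A.~Ghassami, and N.~Kiyavash, ``Impact of data processing on fairness in supervised learning,'' arXiv:2102.01867, 2021.

\bibitem{woodworth} B.~Woodworth, S.~Gunasekar, M.~I. Ohannessian, and N.~Srebro, ``Learning non-discriminatory predictors,'' arXiv:1702.06081, 2017.

\bibitem{tang} Z.~Tang and K.~Zhang, ``Attainability and optimality: The equalized odds fairness revisited,'' arXiv:2202.11853, 2022.

\bibitem{xian} R.~Xian and H.~Zhao, ``A unified post-processing framework for group fairness in classification,'' arXiv:2405.04025, 2024.

\bibitem{cruz} A.~F. Cruz and M.~Hardt, ``Unprocessing seven years of algorithmic fairness,'' arXiv:2306.07261, 2023.

\bibitem{putzel} P.~Putzel and S.~Lee, ``Blackbox post-processing for multiclass fairness,'' arXiv:2201.04461, 2022.

\bibitem{split} H.~Wang, H.~Hsu, M.~Diaz, and F.~P. Calmon, ``To split or not to split: The impact of disparate treatment in classification,'' arXiv:2002.04788, 2020.

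\bibitem{hou} X.~Hou and L.~Zhang, ``Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness,'' arXiv:2410.16477, 2024.

\bibitem{antv} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani, ``Dense quantum coding and quantum finite automata,'' \emph{Journal of the ACM}, vol.~49, 2002.

\bibitem{almo} A.~Ambainis, D.~Leung, L.~Man\v{c}inska, and M.~Ozols, ``Quantum random access codes with shared randomness,'' arXiv:0810.2937, 2008.

\bibitem{akr} A.~Ambainis, D.~Kravchenko, and A.~Rai, ``Optimal classical random access codes using single $d$-level systems,'' arXiv:1510.03045, 2015.

\bibitem{devore} R.~A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{Journal of Complexity}, vol.~23, 2007.

\bibitem{nnw} J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' \emph{Linear Algebra and its Applications}, vol.~441, 2014.

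\bibitem{bang} T.~Bang, ``A solution of the `plank problem','' \emph{Proceedings of the American Mathematical Society}, vol.~2, pp.~990--993, 1951.

\bibitem{ball} K.~Ball, ``The plank problem for symmetric bodies,'' \emph{Inventiones Mathematicae}, vol.~104, 1991; arXiv:math/9201218.

\bibitem{csiszar} I.~Csisz\'ar and P.~C. Shields, ``Information theory and statistics: A tutorial,'' \emph{Foundations and Trends in Communications and Information Theory}, vol.~1, no.~4, 2004.

\end{thebibliography}

\newpage
\appendix
\section*{\LARGE Appendices}

\section{Proof of Lemma \ref{lem:rac}}\label{app:rac}

\textbf{Upper bound:} Let $X$ be uniform on $[k]^m$, let $A$ be uniform and independent of $X$, and let $Y=X_A$. Pre-processing attains accuracy $1$. The theorem of \cite{akr} concerns an encoder that sees $X$ and sends one of $k$ symbols, and a decoder that sees the symbol and $A$ and guesses $X_A$. It states that sending a most frequent letter of $X$, and guessing that letter, is optimal. So the best post-processed accuracy is $\beta_{m,k}$.

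\textbf{Lower bound:} We use the input randomization of \cite{almo}. Take a pre-processed system $(h_a)$ with accuracy $\alpha$, and independent uniform permutations $\sigma_1,\dots,\sigma_m$ of $\mathcal Y$. On input $x$, the classifier draws $V_b\sim h_b(\cdot|x)$ for each $b$. It outputs a most frequent letter $Z$ of the word $(\sigma_b(V_b))_b$, breaking ties uniformly. Group $a$ predicts $\sigma_a^{-1}(Z)$.

Given $(A,X,Y,V_1,\dots,V_m)$, the word is uniform. Hence the prediction equals $V_A$ with probability $\beta_{m,k}$, and is otherwise uniform on the other labels. The accuracy, averaged over the permutations, is
\[
\frac1k+\frac{\beta_{m,k}-1/k}{1-1/k}\Big(\alpha-\frac1k\Big),
\]
and some fixed choice of permutations does at least as well.

As $k\to\infty$, the $m$ letters are distinct with probability tending to one, so $\beta_{m,k}\to1/m$. For fixed $k$, the central limit theorem for the letter counts gives $\beta_{m,k}-1/k=\Theta(1/\sqrt m)$. \qed

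\section{Proof of Proposition \ref{prop:flag}}\label{app:flag}

Assume that the right-hand side is finite, and let $(h_a)$ describe an optimal pre-processed prediction $\hat Y_F$. Define the gain of a label $y$ by
\[
G(y)=\E\big[(d(Y,y_0)-d(Y,y))\,\mathbf 1\{\hat Y_F=y\}\big].
\]
Then $\sum_{y\ne y_0}G(y)=D_0-\E[d(Y,\hat Y_F)]\ge D_0-D$. Let $S$ consist of the $k'$ labels other than $y_0$ with the largest gains. Their total gain is at least $k'(D_0-D)/(k-1)$.

On input $x$, the classifier $W^*$ draws $B$ uniformly from $[m]$ and then draws $V\sim h_B(\cdot|x)$. It outputs $(B,V)$ if $V\in S$, and an erasure symbol otherwise. This uses $mk'+1\le L$ symbols. The post-processor of group $a$ maps $(a,y)$ to $y$, and every other symbol to $y_0$.

Given $(X,A)=(x,a)$, the prediction $\hat Y_P$ equals $y\in S$ with probability $h_a(y|x)/m$, and equals $y_0$ otherwise. Its distortion is therefore
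\[
D_0-\frac1m\sum_{y\in S}G(y)\le D_0-\theta(D_0-D).
\]
Let $\chi$ be the map that fixes the labels in $S$ and sends all others to $y_0$. Given $(Y,A)$, the law of $\hat Y_P$ is a mixture of the law of $\chi(\hat Y_F)$, with weight $1/m$, and the point mass at $y_0$. Joint convexity and data processing give
\[
\Delta_f(\hat Y_P)\le\frac1m\Delta_f\big(\chi(\hat Y_F)\big)\le\frac1m\Delta_f(\hat Y_F),
\]
as required. \qed

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

Let $v:J\to\mathbb R$. The $q$ lines through any one block are otherwise disjoint. Summing over the lines through a block where $|v|$ is largest gives
\begin{equation}\label{eq:sketch}
\sum_\Lambda\Big|\sum_{j\in\Lambda}v(j)\Big|\ge q\max_j|v(j)|-\sum_j|v(j)| .
\end{equation}
This is the usual point-query estimate for an incoherent matrix \cite{nnw}.

Put $b=a+1$ and fix a pattern $(\omega^1,\dots,\omega^m)$. For $y\in\cO$, let
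\[
v_y(j)=h_a\big(y\,|\,(j,\omega^a)\big)-h_b\big(y\,|\,(j,\omega^b)\big).
\]
Note that $\sum_{y\in\cO}\sum_j|v_y(j)|\le2N$. The check label $c$ given by this pattern and a line $\Lambda$ satisfies
\[
C_a(y|c)-C_b(y|c)=\frac1p\sum_{j\in\Lambda}v_y(j).
\]
There are $qN/p$ lines. Averaging over them and applying \eqref{eq:sketch} to each $v_y$, we obtain
\begin{equation}\label{eq:lines}
\E_\Lambda\big\|C_a(\cdot|c)-C_b(\cdot|c)\big\|_1\ge\frac1N\sum_{y\in\cO}\max_j|v_y(j)|-\frac2q .
\end{equation}

Now let the pattern be uniformly random. The left side of \eqref{eq:lines} becomes an average over all $r$ check labels. Since $Y$ is uniform, this average is at most $2k\Delta_{\TV}(\hat Y)/r$, which is at most $2(t+2)\Delta_{\TV}(\hat Y)$ by \eqref{eq:sizes}.

For the right side, note that $\omega^a$ is uniform on $[q]^m$. Given $\omega^a$, the point $(j,\omega^b)$ is uniform on $R_b((j,\omega^a_a))$. The conditional mean of $h_b(y|(j,\omega^b))$ is therefore $C_b(y|(j,\omega^a_a))$. By Jensen's inequality,
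\[
\E\max_j|v_y(j)|\ge\max_j\E|v_y(j)|\ge\frac{\gamma_a(y)}{q}.
\]
Substituting this into \eqref{eq:lines} and using $n=Nq$ proves the lemma. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

We use the distribution of Section~\ref{sec:construction}. Its threshold $k_0$ is polynomially bounded in $1/\varepsilon$ for fixed $m$.

\subsection*{Part 1}

Let $W_0$ output $\ell_1(x)$, and let the pre-processor exchange coordinates $1$ and $a$ of $\omega$ in group $a$. Then $\hat Y_F=\ell_A(X)$. Given an ordinary label, the prediction is correct. Given a check label, it is $(j,\omega^a_a)$ with $j$ uniform on the line, and $\omega^a_a$ does not depend on $a$. Given an idle label, it is uniform on $\cO$. So equalized odds holds, and the error is $(k-n)/k\le\varepsilon$ by \eqref{eq:sizes}.

\subsection*{Consequences of near fairness}

For parts 2 and 3, we take a system with $\Delta:=\Delta_{\TV}(\hat Y)\le\delta$ and bound its accuracy. Since $t+2\le11/\varepsilon$ and $(10/6)^{2m}\ge4.4$,
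\begin{equation}\label{eq:eta}
\eta:=2(t+2)\Delta+\frac3q\le2.2\Big(\frac{\varepsilon}{10}\Big)^{2m}+\frac12\Big(\frac\varepsilon6\Big)^{2m}\le\Big(\frac\varepsilon6\Big)^{2m}.
\end{equation}
For $y\in\cO$, put
\[
\kappa_a(y)=\gamma_a(y)+\frac1q\sum_{y'\in\cO}C_{a+1}(y|y').
\]
Lemma~\ref{lem:rigid} and the bound $\sum_{y,y'\in\cO}C_{a+1}(y|y')\le n$ give
\begin{equation}\label{eq:kappa}
\sum_{y\in\cO}\gamma_a(y)\le\sum_{y\in\cO}\kappa_a(y)\le\eta n .
\end{equation}
Every set $R_{a'}(y')$ is a $1/q$ fraction of the features in one block. So for all $a,a'\in[m]$ and $y,y'\in\cO$,
\begin{equation}\label{eq:fibre}
\E_{x\in R_{a'}(y')}\big|h_a(y|x)-C_{a+1}(y|\ell_a(x))\big|\le\gamma_a(y).
\end{equation}
If $a'\ne a$ and $x$ is uniform on $R_{a'}(y')$, then $\ell_a(x)$ is uniform on the $q$ ordinary labels of that block. Hence \eqref{eq:fibre} implies
\begin{equation}\label{eq:cross}
\E_{x\in R_{a'}(y')}\,h_a(y|x)\le\kappa_a(y)\qquad\text{for }a'\ne a .
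\end{equation}

\subsection*{Part 2 for $L\le mk$}

Here $h_a(y|x)=\sum_{z\in\cZ}W(z|x)Q_a(y|z)$. We show that the accuracy is at most $L/(m^2k)+\varepsilon$.

\medskip\noindent\textbf{Step 1: each symbol serves only one group.} Define
\[
w_{a,y}(z)=\E_{x\in R_a(y)}W(z|x),\qquad w^*(z)=\max_{a\in[m],\,y\in\cO}w_{a,y}(z).
\]
Assign each symbol $z$ to one group that attains this maximum. This partitions $\cZ$ into sets $\cZ_1,\dots,\cZ_m$.

Let $z\notin\cZ_a$. Then $w^*(z)=w_{a',y'}(z)$ for some $a'\ne a$ and $y'\in\cO$. Since $W(z|x)Q_a(y|z)\le h_a(y|x)$, inequality \eqref{eq:cross} gives
\begin{equation}\label{eq:foreign}
w_{a,y}(z)\,Q_a(y|z)\le w^*(z)\,Q_a(y|z)\le\kappa_a(y)\qquad\text{for all }y\in\cO .
\end{equation}
Let
\[
e_a(x)=\sum_{z\notin\cZ_a}W(z|x)\,Q_a(\ell_a(x)|z)
\]
be the probability that group $a$ predicts $\ell_a(x)$ from a symbol assigned to another group. By \eqref{eq:foreign} and the Cauchy--Schwarz inequality,
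\begin{align}
\E_x\,e_a(x)&=\frac1n\sum_{y\in\cO}\sum_{z\notin\cZ_a}w_{a,y}(z)\,Q_a(y|z)
\le\frac1n\sum_{y\in\cO}\sum_{z\in\cZ}\sqrt{\kappa_a(y)\,w_{a,y}(z)}\,\sqrt{Q_a(y|z)}\notag\\
&\le\frac1n\sqrt{\eta n}\,\sqrt L\le\sqrt{2m\eta}.\label{eq:e}
\end{align}
The second line uses $\sum_zw_{a,y}(z)=1$, inequality \eqref{eq:kappa}, $\sum_{y\in\cO}Q_a(y|z)\le1$, and $L\le mk\le2mn$.

\medskip\noindent\textbf{Step 2: the groups share two budgets.} Put
\[
\pi_a(x)=\sum_{z\in\cZ_a}W(z|x),\qquad\nu_a(y)=\sum_{z\in\cZ_a}Q_a(y|z).
\]
Because the sets $\cZ_a$ partition $\cZ$,
\begin{equation}\label{eq:budgets}
\sum_a\pi_a(x)=1\quad\text{for every }x,\qquad\qquad\sum_a\sum_{y\in\cO}\nu_a(y)\le L .
\end{equation}
Splitting the symbols into $\cZ_a$ and its complement gives
\[
h_a(\ell_a(x)|x)\le\nu_a(\ell_a(x))\,\pi_a(x)+e_a(x).
\]
Let $\tau_a(y)=C_{a+1}(y|y)$ and
\[
\xi_a(x)=\max\big\{0,\ \tau_a(\ell_a(x))-\nu_a(\ell_a(x))\,\pi_a(x)\big\}.
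\]
Then $\xi_a(x)\le|\tau_a(\ell_a(x))-h_a(\ell_a(x)|x)|+e_a(x)$. By \eqref{eq:fibre} with $a'=a$ and $y'=y$, the first term has mean at most $\gamma_a(y)$ on $R_a(y)$. Using \eqref{eq:kappa}, \eqref{eq:e}, $\eta\le1$ and $\sqrt{2m}\le m$, we get
\begin{equation}\label{eq:xi}
\sum_a\E_x\,\xi_a(x)\le m\big(\eta+\sqrt{2m\eta}\big)\le m(m+1)\sqrt\eta\le3^m\sqrt\eta .
\end{equation}

\medskip\noindent\textbf{Step 3: each budget costs a factor of $m$.} The numbers $\tau_a(\ell_a(x))$ and $\tau_a(\ell_a(x))-\xi_a(x)$ lie in $[0,1]$, and the latter is at most $\nu_a(\ell_a(x))\pi_a(x)$. Replacing the factors one at a time, we obtain
\[
\prod_a\tau_a(\ell_a(x))\le\prod_a\nu_a(\ell_a(x))\,\pi_a(x)+\sum_a\xi_a(x)
\le m^{-m}\prod_a\nu_a(\ell_a(x))+\sum_a\xi_a(x).
\]
The second inequality is AM--GM applied to the first budget in \eqref{eq:budgets}.

For a block $j$, define
\[
U_a(j)=\frac1q\sum_{i\in[q]}C_a\big((j,i)|(j,i)\big),\qquad
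V_a(j)=\frac1q\sum_{i\in[q]}\nu_a\big((j,i)\big),\qquad
\Xi(j)=\sum_a\E_\omega\,\xi_a\big((j,\omega)\big).
\]
Within a block, the labels $\ell_1(x),\dots,\ell_m(x)$ are independent and uniform. Averaging the previous inequality over $\omega$, and applying AM--GM again, gives
\[
\prod_aU_a(j)\le m^{-m}\prod_aV_a(j)+\Xi(j)\le\Big(\frac1{m^2}\sum_aV_a(j)\Big)^m+\Xi(j).
\]
Taking $m$-th roots, we get $\min_aU_a(j)\le m^{-2}\sum_aV_a(j)+\Xi(j)^{1/m}$. We now average over $j$. The second budget in \eqref{eq:budgets}, concavity of the $m$-th root, \eqref{eq:xi} and \eqref{eq:eta} give
\begin{equation}\label{eq:min}
\E_j\min_aU_a(j)\le\frac{L}{m^2n}+3\eta^{1/(2m)}\le\frac{L}{m^2n}+\frac\varepsilon2 .
\end{equation}

\medskip\noindent\textbf{Step 4: from the worst group to the average.} For any two groups $a$ and $b$,
\[
\frac nk\,\E_j|U_a(j)-U_b(j)|\le\frac1k\sum_{y\in\cO}|C_a(y|y)-C_b(y|y)|\le\Delta .
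\]
We also have $\frac1m\sum_aU_a(j)\le\min_aU_a(j)+\frac1m\sum_{a<b}|U_a(j)-U_b(j)|$. Counting every label outside $\cO$ as correctly predicted, and using \eqref{eq:sizes} and \eqref{eq:min},
\[
\Pr(\hat Y_P=Y)\le\frac{k-n}{k}+\frac nk\,\E_j\,\frac1m\sum_aU_a(j)
\le\frac\varepsilon4+\frac{L}{m^2k}+\frac\varepsilon2+m\Delta .
\]
Since $m\delta\le\varepsilon/4$, this is at most $L/(m^2k)+\varepsilon$.

\subsection*{Part 2 for $mk<L\le k/\varepsilon$}

This case does not use fairness. For $u_1,\dots,u_m\in[0,1]$ we have $\sum_au_a\le1+\sum_{a<b}u_au_b$. Indeed, both sides are affine in each variable, and the inequality holds on $\{0,1\}^m$. Moreover, for each symbol $z$ and each pair $a\ne b$,
\[
\E_x\big[Q_a(\ell_a(x)|z)\,Q_b(\ell_b(x)|z)\big]=\frac1{Nq^2}\sum_{j}\sum_{i,i'}Q_a((j,i)|z)\,Q_b((j,i')|z)\le\frac1{nq}.
\]
The accuracy conditioned on $Y\in\cO$ is therefore
\[
\E_x\sum_zW(z|x)\,\frac1m\sum_aQ_a(\ell_a(x)|z)\le\frac1m+\frac{mL}{2nq}.
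\]
Since $q\ge m/\varepsilon^2$, the overall accuracy is at most $\varepsilon/4+1/m+mL/(2kq)\le1/m+\varepsilon$.

\subsection*{Part 3}

If the system does not read $A$, then $h_1=\dots=h_m$. Inequality \eqref{eq:cross} with $a'=a+1$ and $y'=y$ then gives $C_{a+1}(y|y)\le\kappa_a(y)$ for all $a$ and all $y\in\cO$. By \eqref{eq:sizes}, \eqref{eq:eta} and \eqref{eq:kappa}, the accuracy is at most $\varepsilon/4+\eta\le\varepsilon$. \qed

\section{Proof of Lemma \ref{lem:plank}}\label{app:plank}

The matrices $T$ and $K_a$ range over compact sets, so the families $(\Phi_{ab})$ for which the lemma holds form a closed set. We may therefore assume that every $\Phi_{aa}$ and the whole block matrix $(\Phi_{ab})$ are invertible.

Let $B$ be the block matrix with blocks $B_{ab}=\Phi_{aa}^{-1}\Phi_{ab}$. It is invertible, and $B_{aa}=I$. It suffices to find $T$ with $\|T\|\le\sqrt{mg}$ such that every block $(BT)_a$ has smallest singular value at least $1$. We can then take $K_a=(BT)_a^{-1}$. Below, $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_F$ is the Frobenius norm.

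\medskip\noindent\textbf{Symmetrization:} Minimize
\[
\|\Theta B\|_*-\log|\det\Theta|
\]
over invertible block diagonal matrices $\Theta=\mathrm{diag}(\Theta_1,\dots,\Theta_m)$. The objective is at least $\sum_i(c\sigma_i-\log\sigma_i)$, where the $\sigma_i$ are the singular values of $\Theta$ and $c>0$ is the smallest singular value of $B$. Its sublevel sets are thus compact, and a minimizer $\Theta$ exists. Write $\Theta B=HU^{\top}$ with $H$ symmetric positive definite and $U$ orthogonal.

The nuclear norm is differentiable at $H$, with gradient $I$. Replacing $\Theta$ by $(I+\zeta E)\Theta$, with $E$ block diagonal, therefore changes the objective by $\zeta(\tr(EH)-\tr E)+o(\zeta)$. The linear term must vanish for every such $E$, so $H_{aa}=I$ for all $a$.

The diagonal blocks of $\Theta B$ are the $\Theta_a$. By the Cauchy--Schwarz inequality,
\[
\|\Theta\|_F^2=\tr(\Theta^\top HU^\top)\le\|H^{1/2}\Theta\|_F\,\|H^{1/2}U^\top\|_F
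=\sqrt{\tr(\Theta^\top H\Theta)}\,\sqrt{\tr H}=\|\Theta\|_F\sqrt{mg}.
\]
So the positive numbers $w_a=\|\Theta_a\|$ satisfy $\sum_aw_a^2\le mg$.

\medskip\noindent\textbf{Choice of orthogonal matrices:} Choose orthogonal $g\times g$ matrices $O_1,\dots,O_m$ that maximize
\[
\sum_{a\ne b}w_aw_b\tr(O_a^\top H_{ab}O_b).
\]
Put $G_a=\sum_{b\ne a}w_bH_{ab}O_b$. Since $H$ is symmetric, $O_a$ maximizes $\tr(O^\top G_a)$ over all orthogonal $O$. Hence the trace of $S_a=O_a^\top G_a$ equals its nuclear norm, which means that $S_a$ is symmetric and positive semidefinite.

Let $V$ be obtained by stacking the matrices $w_aO_a$, and set $T=UV$. Then $\|T\|^2=\sum_aw_a^2\le mg$. Since $BT=\Theta^{-1}HV$,
\[
(BT)_a=\Theta_a^{-1}(w_aO_a+G_a)=\Theta_a^{-1}O_a(w_aI+S_a).
\]
The smallest singular value of this matrix is at least $w_a/\|\Theta_a\|=1$. \qed

\section{Proof of Proposition \ref{prop:plank}}\label{app:emulate}

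Identify $\mathcal Y$ with $[k]$ and put $g=k-1$. All vectors are row vectors, and $|\cdot|$ is the Euclidean norm. Let $v_1,\dots,v_k\in\mathbb R^g$ be the unit vertices of a regular simplex centered at the origin. They satisfy $\sum_yv_y=0$ and $\sum_yv_y^\top v_y=(k/g)I$. A distribution $\mu$ on $[k]$ is determined by its \emph{mean} $\sum_y\mu(y)v_y$. For $|u|\le1/g$, the formula
\[
\mu_u(y)=\frac{1+g\langle v_y,u\rangle}{k}
\]
defines a distribution with mean $u$.

Let $(h_a)$ be the pre-processed system, and put $\varphi_b(x)=\sum_yh_b(y|x)v_y$, so that $|\varphi_b(x)|\le1$. Let $\Phi_{ab}$ be the $g\times g$ matrix whose row $y\in[g]$ is
\[
\E[\varphi_b(X)\mid Y=y,A=a]-\E[\varphi_b(X)\mid Y=k,A=a].
\]
Take $T_b$ and $K_a$ from Lemma~\ref{lem:plank}, and set
\[
F(x)=\sum_b\varphi_b(x)T_b,\qquad R=m\sqrt g .
\]
Then $|F(x)|\le\sqrt m\,\|T\|\le R$. The identity in Lemma~\ref{lem:plank} says that the vector
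\[
c_a=\E[\varphi_a(X)-F(X)K_a\mid Y=y,A=a]
\]
does not depend on $y\in[k]$. It satisfies $|c_a|\le1+R$.

For $z\in[k]$, put $\psi_a(z)=gR\,v_zK_a+c_a$. Then $|\psi_a(z)|\le kR+1=1/(g\theta)$. We may therefore define
\[
W^*(\cdot|x)=\mu_{F(x)/(gR)},\qquad Q_a(\cdot|z)=\mu_{\theta\psi_a(z)} .
\]
Let $Z$ be the output of $W^*$. Given $Y=y$ and $A=a$, the law of $\hat Y_P$ has mean
\[
\theta\,\E[\psi_a(Z)\mid y,a]=\theta\big(\E[F(X)K_a\mid y,a]+c_a\big)=\theta\,\E[\varphi_a(X)\mid y,a].
\]
This is also the mean of the distribution $\theta C_a(\cdot|y)+(1-\theta)/k$, so the two distributions coincide. The inequality between the trade-off functions follows because distortion is linear in the confusion matrices and $\mathrm D_f$ is jointly convex. \qed

\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

The lower bounds follow from Proposition~\ref{prop:plank}. Its constant $\theta$ is at least $1/(k^{5/2}m)$, and it equals $1/(2m+1)$ for $k=2$. We turn to the upper bounds.

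\medskip\noindent\textbf{A path that exchanges two labels:} Let $\mathcal Y=[k]$ and $\mathcal X=\{0,1,\dots,k\}$, and write $\mathbf e_x$ for the point mass at $x$. For $u\in[0,3]$, define a stochastic $k\times(k+1)$ matrix $P_u$ as follows. Row $y\ge3$ is $\mathbf e_y$. The first two rows are
\[
\begin{array}{lll}
 & \text{row }1 & \text{row }2\\
u\in[0,1]: & (1-u)\mathbf e_1+u\,\mathbf e_0 & \mathbf e_2\\
u\in[1,2]: & \mathbf e_0 & (2-u)\mathbf e_2+(u-1)\mathbf e_1\\
u\in[2,3]: & (3-u)\mathbf e_0+(u-2)\mathbf e_2\qquad & \mathbf e_1 .
\end{array}
\]
The rows of each $P_u$ have disjoint supports. Each row is $2$-Lipschitz in $u$ for the $\ell_1$ norm. The matrix $P_3$ is $P_0$ with its first two rows exchanged.

View a classifier $W$ as a stochastic $(k+1)\times k$ matrix. Since $\det(P_3W)=-\det(P_0W)$, the matrix $P_{u^*}W$ is singular for some $u^*\in[0,3]$. Choose a row vector $\lambda$ with
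\[
\lambda P_{u^*}W=0,\qquad\|\lambda\|_1=1 .
\]
Multiplying by the all-ones vector shows that $\sum_y\lambda_y=0$.

\medskip\noindent\textbf{General $k$:} Let $\mathcal S$ consist of the $k\times k$ identity matrix and the permutation matrices of all transpositions, so that $|\mathcal S|\le k^2/2$. The example $X=Y$ shows that $\rho\le1$, so we may assume $m\ge|\mathcal S|$. Put $m'=\lfloor m/|\mathcal S|\rfloor\ge m/k^2$ and $u_i=3(i-\frac12)/m'$ for $i\in[m']$.

For each pair $(i,\Pi)\in[m']\times\mathcal S$, create a group whose matrix $P_{X|Y}$ is $\Pi P_{u_i}$. Let any remaining groups be copies of the first, and let $(A,Y)$ be uniform. The label is a function of $(X,A)$. A pre-processor can thus output $\tilde X=Y$, and a classifier can repeat this value, so $\Acc^{\preA}=1$.

Take any classifier $W$ and any post-processor satisfying equalized odds, with common confusion matrix $C$. Let $u^*$ and $\lambda$ be as above, and choose $i$ with $|u_i-u^*|\le3/(2m')$. For each $\Pi\in\mathcal S$ we have $C=\Pi P_{u_i}WQ$, where $Q$ is the post-processor of group $(i,\Pi)$. Since $\Pi^2=I$ and stochastic matrices do not increase the $\ell_1$ norm of a row vector,
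\begin{equation}\label{eq:null}
\|\lambda\Pi C\|_1=\|\lambda(P_{u_i}-P_{u^*})WQ\|_1\le\|\lambda(P_{u_i}-P_{u^*})\|_1\le\frac3{m'} .
\end{equation}
Comparing the identity with the transposition of $y$ and $y'$ gives
\[
|\lambda_y-\lambda_{y'}|\cdot\|C(\cdot|y)-C(\cdot|y')\|_1\le\frac6{m'} .
\]
Let $y_+$ and $y_-$ index a largest and a smallest entry of $\lambda$. The positive entries sum to $1/2$ and the negative entries sum to $-1/2$, so $\lambda_{y_+}-\lambda_{y_-}\ge2/k$. Rows $y_+$ and $y_-$ of $C$ are therefore within $\ell_1$ distance $3k/m'$. Every $\lambda_y$ differs by at least $1/k$ from $\lambda_{y_+}$ or from $\lambda_{y_-}$. Hence every row of $C$ is within $\ell_1$ distance $9k/m'$ of row $y_+$, and
\[
\frac1k\sum_yC(y|y)\le\frac1k\sum_yC(y|y_+)+\frac{9k}{2m'}=\frac1k+\frac{9k}{2m'} .
\]
Dividing the gain by $1-1/k\ge1/2$ gives $\rho(m,k)\le9k/m'\le9k^3/m$.

\medskip\noindent\textbf{The case $k=2$:} Use the same construction with $\mathcal S=\{I\}$ and $m'=m$. Now $\lambda=\pm(\frac12,-\frac12)$. Only one row of $P_u$ moves at a time, so $\|\lambda(P_{u_i}-P_{u^*})\|_1\le|u_i-u^*|\le3/(2m)$. As in \eqref{eq:null}, we get $\|\lambda C\|_1\le3/(2m)$. Finally, $\|\lambda C\|_1=|2\Pr(\hat Y_P=Y)-1|$, so $\rho(m,2)\le3/(2m)$. \qed

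\end{document}
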